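\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{setting}[lemma]{Setting}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\Pp}{\mathsf{P/poly}}

\title{A proof that the high-dimensional Allen--Cahn equation\\
is PSPACE-complete: the exact obstruction to deep neural\\
network approximation over long time horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed time interval, rectified deep neural networks approximate
solutions of semilinear heat equations with a size that is polynomial in the
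dimension and in the reciprocal accuracy. We determine when the size can also
be polynomial in the time horizon. For the Allen--Cahn equation
$\partial_tu=\Delta u+u-u^3$ this is possible if and only if
$\PS\subseteq\Pp$. Moreover, computing one value of the solution to accuracy
$1/d$ at time $d$ in dimension $d$ is $\PS$-complete, even if the initial
value is a sum of $d$ cosines. Thus a fixed scalar gradient flow with constant
coefficients and a comparison principle performs arbitrary polynomial-space
computations in polynomial time. The proof arranges resonant Fourier modes
into an arithmetic circuit. Two further families of modes form a clock, which
amplifies and then damps each layer of the circuit in turn.
\end{abstract}

\tableofcontents

\section{Introduction}

The Allen--Cahn equation
\begin{equation}\label{AC}
\partial_tu=\Delta u+u-u^3\quad\text{on }(0,\infty)\times\R^d,
\qquad u(0,\cdot)=g,\qquad |g|\le1,
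\end{equation}
has served as a standard high-dimensional test problem since the first deep
learning solvers for parabolic partial differential equations (PDEs)
\cite{EHJ,HJE}. Hutzenthaler, Jentzen, Kruse, and Nguyen \cite{HJKN} proved
that deep neural networks (DNNs) overcome the curse of dimensionality for
$\partial_tu=\Delta u+f(u)$ with Lipschitz $f$, provided that they do so for
the initial value. Their proof is based on multilevel Picard approximations
\cite{MLP}, which also solve \eqref{AC} at polynomial cost \cite{BHHJK}.
Later work covers other diffusions, norms, activations, and architectures;
see, for instance, \cite{CHW,AJKKP,MS}.

In these theorems the size of the data may grow polynomially in $d$. The time
horizon $T$ and the Lipschitz constant $L$ of $f$ are fixed, and the bounds
grow at least exponentially in $LT$. This excludes long horizons and,
equivalently after rescaling, thin interfaces. It is natural to ask whether
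the restriction comes from the Picard iteration or from the PDE itself. We
answer this question by identifying the computational power of \eqref{AC}.

By a network $\Phi$ we mean a fully connected feedforward network with
activation $\max\{\cdot,0\}$ and one output, as in \cite{HJKN}. We write
$\cR(\Phi)$ for its realization and $\mathcal P(\Phi)$ for its number of
parameters. Its \emph{size} is
\[
\cS(\Phi)=\mathcal P(\Phi)
+\log_2\bigl(1+\text{largest modulus of a parameter of }\Phi\bigr),
\]
so networks of polynomial size may have exponentially large weights. Let
$\mathbf G_d$ be the set of networks with $d$ inputs and $|\cR(\Phi)|\le1$.
For $\Phi\in\mathbf G_d$ let $u_\Phi$ be the bounded solution with initial
value $\cR(\Phi)$. Finally, put
\[
\|\varphi\|_{d,r}=\Bigl[r^{-d}\int_{[0,r]^d}|\varphi(x)|^2\,dx\Bigr]^{1/2}.
\]

\begin{theorem}\label{thm:intro}
Let $\delta\in(0,1]$. For the equation \eqref{AC} the following statements
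are equivalent.
\begin{enumerate}[(i)]
\item $\PS\subseteq\Pp$.
\item There is $\eta>0$ such that for all $d\in\N$, $T,r\ge1$,
$\eps\in(0,1]$, and $\Phi\in\mathbf G_d$ there is a network $\Psi$ with
\[
\cS(\Psi)\le\eta\bigl(\cS(\Phi)+T+\ln(r/\eps)\bigr)^\eta
\quad\text{and}\quad
\|u_\Phi(T,\cdot)-\cR(\Psi)\|_{d,r}\le\eps .
\]
\item For every sequence $\Phi_d\in\mathbf G_d$, $d\in\N$, of polynomially
bounded size there are networks $\Psi_d$, $d\in\N$, of polynomially bounded
size with
\[
\|u_{\Phi_d}(d^\delta,\cdot)-\cR(\Psi_d)\|_{d,d}\le1/d .
\]
\end{enumerate}
\end{theorem}

Here $\PS$ is the class of languages decidable in polynomial space, and $\Pp$
is the class of languages with Boolean circuits of polynomial size. The
inclusion (i) is believed to be false; it would collapse $\PS$ to the second
level of the polynomial hierarchy \cite{KL}. Unless it holds, networks of
polynomial size fail on every horizon $d^\delta$, whatever their depth. The
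equivalence also shows that no weaker hypothesis can yield this conclusion.

For $\delta=1$, parabolic scaling turns (iii) into a statement about
$\partial_tu=\Delta u+d(u-u^3)$ at time $1$ on $[0,\sqrt d]^d$. The uniform
distribution on this cube is admitted in \cite[Theorem 4.1]{HJKN}. Hence
Theorem~\ref{thm:intro} also determines whether the Lipschitz constant may
grow polynomially. We take the initial value to be exactly a network because
an error in the data may be amplified by $e^T$.

The hardness does not come from a complicated initial value.

\begin{theorem}\label{thm:complete}
The following promise problem is $\PS$-complete under polynomial-time
many-one reductions. The input consists of $d$ in unary and of rational
$c_j,\varphi_j\in\R$ and $p_j\in\R^d$, $1\le j\le d$, with $\sum_j|c_j|\le1$
and $|p_j|\le2$. The solution of \eqref{AC} with
\[
g(x)=\sum_{j=1}^dc_j\cos(p_j\cdot x+\varphi_j)
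\]
is promised to satisfy $|u(d,0)|\ge1/d$. Decide whether $u(d,0)>0$.
\end{theorem}

In particular, no randomized or quantum algorithm solves \eqref{AC} in time
polynomial in the input length, $T$, and $1/\eps$, unless $\PS$ equals
$\mathsf{BPP}$ or $\mathsf{BQP}$, respectively. Theorem~\ref{thm:intro} is a
special case of Theorem~\ref{thm:main}, which also covers the parabolic
sine-Gordon equation. These are worst-case results. They use finely tuned
initial values and inverse polynomial accuracy, and we make no claim for
random data or for a fixed accuracy.

Since $u=0$ is unstable, the equation can magnify one exponentially small
Gaussian integral. Polynomial space, however, requires polynomially many
alternations of amplification and multiplication. The obstacle is that an
unstable mode keeps growing after it has been used, and then suppresses the
other modes. We overcome it in three steps. First, a flat metric on a torus
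makes the nearly neutral Fourier modes correspond to the edges of any
prescribed bipartite graph, and makes their resonances correspond to its
$4$-cycles. Second, two almost equally strong families of modes compete so
slowly that they lower all growth rates linearly in time. Every other mode
then becomes a Gaussian pulse with a peak time of our choice. Third, a Fourier
norm built from shortest paths in the graph bounds the error of each mode
relative to its own, exponentially small, amplitude.

The closest earlier results known to us are of a different kind. The lower
bounds in \cite{GIJK,GGJ} concern networks of restricted depth and specially
designed target functions. Hutzenthaler and Nguyen \cite{HN} prove a lower
bound for one algorithm applied to a Hamilton--Jacobi--Bellman equation.
Kawamura \cite{Ka} proves $\PS$-completeness for Lipschitz ordinary
differential equations, with a designed right-hand side and exponentially
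small error. The article \cite{Tu} obtains Turing universality for a designed
reaction--diffusion \emph{system}.

Several ideas below have precedents. Colliander et al.\ \cite{CKSTT} build a
cascade for the cubic Schr\"odinger equation from resonant rectangles of
frequencies, and Tao \cite{Ta} builds circuits of modes for an averaged
Navier--Stokes equation. Pol\'a\v cik \cite{Po} realizes prescribed dynamics
in scalar parabolic equations by choosing the equation. Lemma~\ref{lem:amp} is
a weighted form of the classical justification of amplitude equations
\cite{KSM}. Restoring signals after each gate goes back to von Neumann
\cite{vN}. The passage between networks and circuits is standard; compare
\cite{VRPS}.

Section~\ref{sec:amp} derives the amplitude equations and constructs the
clock. Section~\ref{sec:sim} shows that the PDE executes certain arithmetic
programs. Section~\ref{sec:qbf} shows that such programs evaluate quantified
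Boolean formulas. Section~\ref{sec:main} contains the proofs of the main
results.

\section{Amplitude equations for semilinear heat equations}\label{sec:amp}

\subsection{Setting}

The following setting is in force throughout the article.

\begin{setting}\label{set:f}
Let $f\colon\R\to\R$ be Lipschitz continuous with constant $L$, and assume
that near $0$ it is given by a convergent series
\[
f(v)=v-v^3+\sum_{j\ge2}f_jv^{2j+1}.
\]
Let $P_t=e^{t\Delta}$, and let $\|\cdot\|$ be the supremum norm. Initial
values are bounded and uniformly continuous, and all PDEs are understood in
the mild sense. Constants denoted by $C$, and those implied by $O(\cdot)$,
depend only on $f$.
\end{setting}

Solutions of \eqref{AC} stay in $[-1,1]$ by comparison. Hence \eqref{AC} is
covered if we put $f=0$ outside $[-1,1]$. Another example is
$f(v)=6^{-1/2}\sin(6^{1/2}v)$. The equation $\partial_tu=\Delta u+f(u)$ has a
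unique solution that is bounded on bounded time intervals. Iterating
Duhamel's formula gives, for two solutions,
\begin{equation}\label{stab}
|u(t,\cdot)-\tilde u(t,\cdot)|\le e^{Lt}P_t|u(0,\cdot)-\tilde u(0,\cdot)|.
\end{equation}

\begin{setting}[Modes indexed by a graph]\label{set:graph}
Let $n\in\N$ and $M\ge2$. Let $(V,E)$ be a simple bipartite graph with parts
$V_+,V_-$ and $|V|,|E|\le M$. Its cycles of length four are called squares.
For an edge $e=\{a,b\}$ with $a\in V_+$ let
$k_e=\mathbf 1_a-\mathbf 1_b\in\Z^V$. Let $r_e\in[-M,M]$ for $e\in E$, let
$\beta=1/(8M)$ and $0<\mu\le\beta/M$, and put
\[
Q(k)=\frac{1+\beta}2|k|^2+\sum_{e=\{a,b\}\in E}(\beta+\mu r_e)k_ak_b .
\]
Let $\Gamma$ be the set of integer combinations $k$ of the $k_e$ whose charge
$\sum_{a\in V_+}k_a$ is odd.
\end{setting}

\begin{lemma}[Spectral gap]\label{lem:gap}
In Setting~\ref{set:graph} we have $\frac38|k|^2\le Q(k)\le\frac34|k|^2$ for
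$k\in\R^V$, and $Q(k_e)=1-\mu r_e$ for $e\in E$. Every $k\in\Gamma$ other than
the vectors $\pm k_e$ satisfies $Q(k)-1\ge\beta|k|^2/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The sum over the edges has modulus at most $\beta M|k|^2=|k|^2/8$. This gives
the first claim, and the second is immediate. The coordinates of $k\in\Gamma$
sum to zero, so $|k|^2$ is even, and it is positive. If $|k|^2\ge4$, then
$Q(k)-1\ge|k|^2/8$. If $|k|^2=2$, the odd charge forces
$k=\pm(\mathbf 1_a-\mathbf 1_b)$ with $a\in V_+$, $b\in V_-$. Then
$Q(k)=1+\beta$ unless $\{a,b\}\in E$.
\end{proof}

Let $H$ be the positive definite symmetric matrix with $Q(k)=|Hk|^2$. Given
functions $A_e(0,\cdot)$ on $\R^n$, let $u$ be the solution on
$\R^n\times\R^V$ with initial value
\begin{equation}\label{data}
g(x,y)=2\sqrt\mu\sum_{e\in E}A_e(0,\sqrt\mu\,x)\cos(Hk_e\cdot y),
\end{equation}
and define $v$ by
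\begin{equation}\label{scale}
u(t,x,y)=\sqrt\mu\;v(\mu t,\sqrt\mu\,x,Hy).
\end{equation}
By uniqueness, $v(t,x,\theta)$ is even in $\theta$ and $2\pi$-periodic in each
coordinate of $\theta$. Its Fourier coefficients $v_k(t,x)$, $k\in\Z^V$, are
therefore real. We call $A_e=v_{k_e}$ the amplitude of $e$.

\subsection{Amplitude equations with relative error bounds}

We call lengths $\ell_e\colon[0,t_1]\to[0,\infty)$, $e\in E$,
\emph{geodesic} if at every time no edge of a cycle is longer than the
remaining edges of that cycle together.

\begin{lemma}[Amplitude equations]\label{lem:amp}
There is $C_0=C_0(f)$ with the following property. Assume
Setting~\ref{set:graph} with $\mu\le M^{-C_0}$. Let the lengths $\ell_e$ be
geodesic and $M$-Lipschitz, and assume that $\|A_e(t)\|\le Me^{-\ell_e(t)}$
for all $e\in E$, $t\in[0,t_1]$. Then on $[0,t_1]$ we have
\begin{equation}\label{rest}
\Bigl\|v-2\sum_{e\in E}A_e\cos(k_e\cdot\theta)\Bigr\|\le\mu M^{C_0}
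\end{equation}
and
\begin{equation}\label{amp}
\partial_tA_e=\Delta A_e+\Bigl(r_e-6\sum_{e'\in E}A_{e'}^2+3A_e^2\Bigr)A_e
-6\sum_{\text{squares }\{e,e_1,e_2,e_3\}}A_{e_1}A_{e_2}A_{e_3}+\mathcal E_e,
\end{equation}
where $\|\mathcal E_e(t)\|\le\mu M^{C_0}e^{-\ell_e(t)}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
For $k$ in the lattice generated by the $k_e$, and for Fourier series
$\varphi$ supported in that lattice, define
\[
|k|_t=\inf\Bigl\{\sum_e|n_e|\ell_e(t)\colon (n_e)\in\Z^E,\
k=\sum_en_ek_e\Bigr\},
\qquad
\|\varphi\|_{(t)}=\sum_ke^{|k|_t}\|\varphi_k\|.
\]
Since $|\cdot|_t$ is nonnegative and subadditive, $\|\cdot\|_{(t)}$ is
submultiplicative and dominates the supremum norm.

The vector $(n_e)$ is an integer flow with divergence $k$. Deleting cycles
from the flow does not increase its cost. What remains consists of
$\frac12\sum_a|k_a|\le|k|^2$ simple paths, each with at most $M$ edges. Hence
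$t\mapsto|k|_t$ is Lipschitz with constant $M^2|k|^2$. The same decomposition
and the geodesic property give
\begin{equation}\label{geo}
|k_e|_t=\ell_e(t).
\end{equation}

As long as $\sqrt\mu\,v$ is small, the PDE reads
\[
\partial_tv_k=\Delta v_k-\frac{Q(k)-1}{\mu}\,v_k+\mathcal N(v)_k,
\qquad
\mathcal N(v)=-v^3+\sum_{j\ge2}f_j\mu^{j-1}v^{2j+1}.
\]
Odd powers preserve Fourier support in $\Gamma$. Write $v=v^c+v^s$, where
$v^c$ collects the frequencies $\pm k_e$. Consider the linear evolution from
time $t'$ to time $t$, measured from $\|\cdot\|_{(t')}$ to $\|\cdot\|_{(t)}$.
On the frequencies $\pm k_e$ its norm is at most $e^{2M(t-t')}$. On any other
$k\in\Gamma$, Lemma~\ref{lem:gap} bounds it, for large $C_0$, by
\begin{equation}\label{decay}
\exp\Bigl(-\Bigl(\frac\beta{2\mu}-M^2\Bigr)|k|^2(t-t')\Bigr)
\le\exp\Bigl(-\frac{\beta(t-t')}{2\mu}\Bigr).
\end{equation}

Let $X=2M^2+1$. Suppose that on some interval $[0,t_2]\subseteq[0,t_1]$ the
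function $v$ has Fourier support in $\Gamma$ and $\|v(t)\|_{(t)}\le2X$. For
large $C_0$ we then have $\|\mathcal N(v)\|_{(t)}\le CX^3$. Since $v^s(0)=0$,
Duhamel's formula and \eqref{decay} yield
\begin{equation}\label{vs}
\|v^s(t)\|_{(t)}\le C\mu X^3/\beta\le1 .
\end{equation}
The hypothesis gives $\|v^c(t)\|_{(t)}\le2M^2$, so in fact
$\|v(t)\|_{(t)}\le X$ on $[0,t_2]$. Picard iteration in the weighted norms
continues this Fourier series, with norm at most $2X$, for a positive time
that depends only on $M$ and $f$. The continuation equals $v$ by uniqueness.
Starting from $t_2=0$ and repeating this argument, we obtain \eqref{vs} on
$[0,t_1]$. This proves \eqref{rest}. It also gives
\[
\|\mathcal N(v)+(v^c)^3\|_{(t)}\le C\mu X^5/\beta\le\mu M^{C_0}.
\]
By \eqref{geo}, the coefficient $\mathcal E_e$ of $\mathcal N(v)+(v^c)^3$ at
$k_e$ obeys the asserted bound.

It remains to compute the coefficient of $(v^c)^3$ at $k_e$. In an identity
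$\pm k_{e_1}\pm k_{e_2}\pm k_{e_3}=k_e$, the charge forces exactly one minus
sign, which has three possible positions. Consider
$k_{e_1}+k_{e_2}=k_e+k_{e_3}$ and compare the endpoints in $V_+$ and in
$V_-$. Either $\{e_1,e_2\}=\{e,e_3\}$ as multisets, or the four edges form a
square in which $e_3$ is opposite to $e$. Counting ordered pairs $(e_1,e_2)$,
we find the coefficient
\[
3\Bigl[\Bigl(2\sum_{e'}A_{e'}^2-A_e^2\Bigr)A_e
+2\sum_{\text{squares}}A_{e_1}A_{e_2}A_{e_3}\Bigr].
\]
This gives \eqref{amp}.
\end{proof}

\subsection{A clock made of Fourier modes}

Consider $m$ disjoint edges with common amplitude $a$, together with $m/4$
disjoint squares with common amplitude $b$. The next lemma analyses
\eqref{amp} for this graph.

\begin{lemma}[Clock]\label{lem:clock}
There is a constant $C_1$ with the following property. Let $K,J\ge1$, let
$R\ge C_1(KJ)^4$ be an integer, and put
\[
m=4R^2,\qquad s_0=2mR,\qquad
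r_{\rm a}=s_0-\frac R2+\frac{2K}R,\qquad
r_{\rm b}=s_0+\frac R2-\frac{2K}R .
\]
Let $t_1\le J$, and let $a,b$ be continuous in time with respect to
$\|\cdot\|$. Assume that on $[0,t_1]$ they solve
\begin{equation}\label{clock}
\begin{split}
\partial_ta&=\Delta a+\bigl(r_{\rm a}-6m(a^2+b^2)+3a^2\bigr)a+\rho_{\rm a},\\
\partial_tb&=\Delta b+\bigl(r_{\rm b}-6m(a^2+b^2)-3b^2\bigr)b+\rho_{\rm b},
\end{split}
\end{equation}
with $a(0)=b(0)=\sqrt{R/6}$ and $|\rho_{\rm a}|,|\rho_{\rm b}|\le R^{-10}$.
Let $\bar a,\bar b$ be the spatially constant solution for
$\rho_{\rm a}=\rho_{\rm b}=0$. Then on $[0,t_1]$ we have
$|a|,|b|\le\sqrt R$ and
\[
|a-\bar a|+|b-\bar b|\le R^{-9},\qquad
\bigl|6m(a^2+b^2)-s_0-2Kt\bigr|\le C(KJ)^3/R .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Put $Z=KJ$, $s=6m(\bar a^2+\bar b^2)$, $y=s-s_0$, and $z=\ln(\bar a/\bar b)$.
Then $y(0)=z(0)=0$. Since $3(\bar a^2-\bar b^2)=s\tanh(z)/(2m)$, the equations
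become
\[
z'=\frac{4K}R+\frac y{2m},\qquad
y'=2s\Bigl[\Bigl(\frac R2+\frac{2K}R+\frac y{2m}\Bigr)\tanh z-y\Bigr].
\]
As long as $t\le J$ and $|y-2Kt|\le1$, we have $s\ge s_0/2$ and
$z=4Kt/R+O(Z^2/R^2)$. Therefore
\[
(y-2Kt)'=-2s\bigl[(y-2Kt)+O(Z^3/R)\bigr],
\]
which gives $|y-2Kt|\le CZ^3/R<1$. By continuity this bound holds on $[0,J]$.
In particular $\bar a^2+\bar b^2\le R/2$. Moreover,
\[
\frac{\bar a'}{\bar a}
=-\frac R2+\frac{2K}R-y+\Bigl(\frac R2+\frac y{4m}\Bigr)(1+\tanh z)=O(Z^3/R),
\]
and $\bar b'/\bar b=\bar a'/\bar a-z'=O(Z^3/R)$.

Next consider the Jacobian of the reaction term at $(\bar a,\bar b)$. For
$\zeta\in\R^2$ put $X_\pm=\bar a\zeta_1\pm\bar b\zeta_2$. The quadratic form
of the Jacobian at $\zeta$ is
\[
\frac{\bar a'}{\bar a}\zeta_1^2+\frac{\bar b'}{\bar b}\zeta_2^2
-12mX_+^2+6X_+X_-
\le\frac{CZ^3}R|\zeta|^2+\frac{3X_-^2}{4m}\le\frac{|\zeta|^2}J .
\]
The propagators of the linearized ordinary differential equation thus have
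norm at most $3$ on $[0,J]$, and they commute with $P_t$. Let $D(t)$ be the
supremum of $|(a,b)-(\bar a,\bar b)|$ over $[0,t]\times\R^n$. As long as
$D\le1$, Duhamel's formula gives
\[
D(t)\le3J\bigl(2R^{-10}+CR^{5/2}D(t)^2\bigr).
\]
By continuity, $D(t_1)\le12JR^{-10}\le R^{-9}/2$. All claims follow.
\end{proof}

\section{Representations of arithmetic programs by PDE solutions}
\label{sec:sim}

\subsection{A framework for heat programs}

\begin{setting}[Heat programs]\label{set:prog}
Let $h=30$, $n,N\in\N$, and $J=(N+1)h$. Let $\kappa>0$ satisfy
$\kappa^2J\le1$. A coefficient is a function on $\R^n$ of the form $c$,
$c\cos(\kappa x_i)$, or $c\sin(\kappa x_i)$, with $c\in\R$. A heat program
acts on a finite list of bounded functions on $\R^n$, called registers. It
consists of an initial list of bounded uniformly continuous functions and of
$N$ instructions, each of one of the following types:
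\begin{enumerate}[(a)]
\item multiply every register by a coefficient of its own;
\item duplicate one register;
\item replace two registers by their sum;
\item replace two registers by their product;
\item discard one register.
\end{enumerate}
Exactly one register, the output, remains at the end.

An $\eps$-run is a sequence of lists indexed by $0,\dots,N$ with the following
properties. List $0$ arises by applying $P_h$ to the initial registers. List
$i$ arises by applying instruction $i$ to list $i-1$ and then applying $P_h$
to every register. In each of these steps an arbitrary error of norm at most
$\eps$ may be added to every register.

Let $B\ge2$ and $\eps\in(0,1]$. We assume that the program is
$(B,\eps)$-bounded: its coefficients, its initial registers, and the registers
in all of its $\eps$-runs have norm at most $B$.
\end{setting}

\subsection{The graph of a heat program}

We associate to the program a bipartite graph whose edges have \emph{levels}
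in $\{1,\dots,J\}$. At each level the registers are carried by pairwise
disjoint \emph{signal edges}. All other edges are \emph{auxiliary}. A
\emph{gate of level $j$} is a square with three edges of level $j$, its
inputs, and one signal edge of level $j+1$, its output. Each edge also
receives an initial value $F_e(0)$. There are two kinds of gates. Letters $a$
denote vertices in $V_+$ and letters $b$ vertices in $V_-$.
\begin{itemize}
\item A \emph{link with coefficient $\chi$} leads from a signal edge $\{a,b\}$
of level $j$ to a signal edge $\{a',b'\}$ of level $j+1$ on two new vertices.
It consists of these two edges and the auxiliary edges $\{a,b'\}$ and
$\{a',b\}$. The auxiliary edges have initial values $-1$ and $\tilde\chi$,
where $\tilde\chi$ is the multiple of $\chi$ with $P_j\tilde\chi=\chi$. Since
$\kappa^2J\le1$, we have $\|\tilde\chi\|\le3B$.
\item A \emph{product gate} consists of two signal edges $\{a,b\}$ and
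$\{a',b'\}$ of level $j$, the auxiliary edge $\{a',b\}$ with initial value
$-1$, and the output $\{a,b'\}$.
\end{itemize}
Instruction $i$ is placed between the levels $ih$ and $ih+1$. Type (a) uses
one link for each register. Type (b) uses two links that leave the same edge,
and type (c) two links that enter the same edge, all with coefficient $1$.
Type (d) uses a product gate. In type (e) the register is not continued.
Every register not involved in the instruction is continued by a link with
coefficient $1$. At all other levels, every register is continued in this way.

The signal edges of level $1$ have the initial registers as initial values.
All other signal edges start at $0$. Given $K\ge1$ and $\gamma\in[0,1]$, an
edge of level $j$ receives the length
\[
\ell_j(t)=K\bigl[(t-j-\tfrac12)^2+c_j\bigr],\qquad
c_j=\tfrac34-(1-\gamma)3^{j-J},\qquad t\in[0,J].
\]
Since $c_{j+1}=3c_j-\frac32$, we have for $j<J$ that
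\begin{equation}\label{balance}
3\ell_j(t)-\ell_{j+1}(t)=2K(t-j)^2,\qquad
\ell_j(t)\ge\tfrac5{12}K,\qquad
\ell_J(t)\ge\ell_J(J)=\gamma K .
\end{equation}

\begin{lemma}[Geometry of the graph]\label{lem:geo}
These lengths are geodesic, and every square of the graph is a gate.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
By construction, the levels of adjacent edges differ by at most $2$, and only
one edge has level $J$.

First consider a cycle with at least $24$ edges. Let $e$ be one of them, let
$j$ be its level, and put $r=|t-j-\frac12|$. We use the quadratic terms of the
two neighbours of $e$ and the constant terms of all edges other than $e$. The
edges other than $e$ have total length at least
\[
K\bigl[2\max\{r-2,0\}^2+22\cdot\tfrac5{12}-\tfrac14\bigr]
\ge K\bigl[r^2+\tfrac34\bigr]\ge\ell_j(t),
\]
because $r^2\le2\max\{r-2,0\}^2+8$.

Every other cycle has at most $22$ edges, so its levels differ by at most
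$22$. It therefore lies in the union of the gates of $24$ consecutive levels.
These levels contain at most one instruction. Each component of the union is
thus a ladder, or consists of up to three ladders attached along one common
edge or along three edges of one square. Such a graph is built from a single
gate by repeatedly adding a gate that shares one edge $e_0$ with the previous
graph and has two new vertices.

We prove both claims for such graphs by induction. A single gate is geodesic
by \eqref{balance}. A cycle $\mathcal C$ through a new vertex contains all
three new edges. If $\mathcal C$ is a square, it is therefore the new gate.
Otherwise, replacing the new edges by $e_0$ gives a cycle $\mathcal C'$ of the
previous graph. The inequality for an old edge of $\mathcal C$ follows from
the one in $\mathcal C'$, since $e_0$ is no longer than the three new edges
together. A new edge is no longer than $e_0$ and the other two new edges
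together, and $e_0$ is no longer than the rest of $\mathcal C'$. This gives
the inequality for the new edges.
\end{proof}

\subsection{Execution of heat programs}

Let $\omega(t)=(2K/\pi)^{1/2}e^{-2Kt^2}$. This is a probability density with
variance $1/(4K)$.

\begin{lemma}[Pulsed gates]\label{lem:pulse}
Assume Setting~\ref{set:prog}, and let $K\ge Cn^2B^{20}\eps^{-2}$ for a
sufficiently large $C$. Suppose that for every level $j$ and every edge $e$ of
level $j$ we have, on $[0,J]$ and with the initial values above,
\begin{equation}\label{pulse}
\partial_tF_e=\Delta F_e
-\omega(t-j+1)\sum_{\text{gates with output }e}F_{e_1}F_{e_2}F_{e_3}+\rho_e,
\qquad|\rho_e|\le\frac1{KJ},
\end{equation}
where $e_1,e_2,e_3$ are the inputs of the gate. Then $|F_e|\le4B^2$ for all
$e$. Moreover, the values $F_e(j)$ on the signal edges of the levels
$j=h,2h,\dots,J$ form an $\eps$-run.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pulse}]
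We argue by induction over the levels. On auxiliary edges and on edges of
level $1$ we have $\|F_e(t)-P_tF_e(0)\|\le1/K$. This gives the bound $4B^2$
for these edges.

Assume that the bound holds up to level $j<J$, and let $e$ have level $j$. The
norm of the source terms in \eqref{pulse} has integral $O(B^6/K)$ over
$[j-\frac12,J]$, by Chebyshev's inequality. On this interval $F_e$ thus
follows the heat flow up to an error $O(B^6/K)$. The time derivative of the
heat kernel has $L^1$-norm at most $n/t$. Hence
\[
\|F_e(t)-F_e(j)\|\le CnB^2|t-j|+CB^6/K
\]
for $|t-j|\le\frac14$. The bound $4B^2$ extends this estimate to all
$t\in[0,J]$.

Let $e'$ be a signal edge of level $j+1$. Put
$G=-\sum F_{e_1}(j)F_{e_2}(j)F_{e_3}(j)$, where the sum runs over the at most
two gates with output $e'$. Duhamel's formula gives
\[
F_{e'}(t)=\int_0^t\omega(t'-j)P_{t-t'}G\,dt'+O(nB^{10}K^{-1/2}).
\]
Using the time regularity of the heat kernel once more, we obtain
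\begin{equation}\label{step}
\sup_t\|F_{e'}(t)\|\le\|G\|+CnB^{10}K^{-1/2},\qquad
\|F_{e'}(j+1)-P_1G\|\le CnB^{10}K^{-1/2}.
\end{equation}
By the choice of the auxiliary values, $G$ equals, up to $O(B^4/K)$, the
prescribed multiple, copy, sum, or product of the signals of level $j$.

One instruction and the following $h-1$ copying steps therefore produce the
instruction followed by $P_h$, with total error at most
$ChnB^{10}K^{-1/2}\le\eps$. The first $h$ levels produce list $0$ in the same
way. So the completed lists form an initial segment of an $\eps$-run, and they
are bounded by $B$. The next instruction gives functions bounded by $B^2$. By
\eqref{step}, the signals of the following $h$ levels are bounded by $B^2+1$
at all times. This closes the induction.
\end{proof}

\begin{theorem}[Simulation]\label{thm:sim}
There is an integer $C_2=C_2(f)$ with the following property. Assume
Setting~\ref{set:prog}. Let the integer $W\ge C_2$ bound $n$, $N$, $B$,
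$1/\eps$, and the number of registers. Let $T\ge W^{C_2}$ and
$\sigma=(J/T)^{1/2}$. Then there is an initial value
\[
g(x,y)=\sum_{i=1}^{q}g_i(\sigma x)\cos(p_i\cdot y),
\qquad(x,y)\in\R^n\times\R^D,
\]
such that the following statements hold.
\begin{enumerate}[(i)]
\item We have $n+D+q\le\sqrt T$, $\sum_i\|g_i\|\le\frac12$, and
$\frac12\le|p_i|\le\frac32$. Each $g_i$ is a coefficient or a multiple of an
initial register.
\item There are $\alpha\ge T^{-2/3}$, $p\in\{p_1,\dots,p_q\}$, a function
$U\colon\R^D\to\R$, and the output $F$ of an $\eps$-run such that the solution
with initial value $g$ satisfies
\begin{equation}\label{readout}
\bigl|u(T,x,y)-U(y)-\alpha F(\sigma x)\cos(p\cdot y)\bigr|\le\alpha/20
\quad\text{for all }x,y .
\end{equation}
\item There is $y_*$ with $U(y_*)=0$, $p\cdot y_*=0$, and
$p_i\cdot y_*\in\{0,\pi/2\}$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
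Choose
\[
K=W^{26},\quad R=K^{10},\quad M=R^4,\quad\gamma=\frac{6\ln R}K,\quad
\lambda^2=\frac16\Bigl(\frac{2K}\pi\Bigr)^{1/2},\quad\mu=\frac JT .
\]
If $C_2$ is large, the conditions on $K$ and $R$ in Lemmas~\ref{lem:clock} and
\ref{lem:pulse} hold, $\lambda\ge1$, and $\mu M^{C_0}\le R^{-11}$. By
\eqref{balance}, we also have $e^{-\ell_j(t)}\le R^{-6}$ for all $j$ and $t$.

Let $(V,E)$ be the disjoint union of three graphs, with $m$, $s_0$,
$r_{\rm a}$, and $r_{\rm b}$ as in Lemma~\ref{lem:clock}. The first consists
of $m$ disjoint edges with rate $r_{\rm a}$. The second consists of $m/4$
disjoint squares with rate $r_{\rm b}$. These \emph{clock edges} have length
$0$ and initial amplitude $\sqrt{R/6}$. The third is the graph of the program,
which has $O(W^2)$ edges. For a program edge $e$ of level $j$ put
\[
r_e=s_0+2K(j+\tfrac12),\qquad A_e(t)=\lambda e^{-\ell_j(t)}F_e(t).
\]
At $t=0$ the second identity defines $A_e(0)$, and for $t>0$ it defines
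$F_e(t)$. Setting~\ref{set:graph} is satisfied. The lengths are $M$-Lipschitz,
and they are geodesic by Lemma~\ref{lem:geo}. Define $g$ by \eqref{data}. Then
(i) holds for large $C_2$.

An automorphism of the clock graph that preserves $V_\pm$ also preserves $Q$
and the initial value. These automorphisms act transitively on each of the two
families of clock edges. By uniqueness, the two families have common
amplitudes $a(t,x)$ and $b(t,x)$.

Let $t_1\le J$ be maximal such that $|a|,|b|\le2\sqrt R$ and $|F_e|\le8B^2$ on
$[0,t_1]$. Lemma~\ref{lem:amp} applies on this interval. The program edges
satisfy
\begin{equation}\label{small}
\sum_{\text{program edges}}A_e^2\le CW^2\lambda^2B^4R^{-12}\le KR^{-12}.
\end{equation}
On the clock edges, \eqref{amp} therefore takes the form \eqref{clock}, with
forcing at most $12KR^{-23/2}+R^{-11}\le R^{-10}$. For a program edge of level
$j$, Lemma~\ref{lem:clock} and \eqref{small} now give
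\[
r_e-6\sum_{e'\in E}A_{e'}^2+3A_e^2=-\ell_j'(t)+O\bigl((KJ)^3/R\bigr).
\]

Divide \eqref{amp} by $\lambda e^{-\ell_j}$. By Lemma~\ref{lem:geo}, every
square through $e$ is a gate. A gate with output $e$ carries the factor
\[
6\lambda^2e^{\ell_j(t)-3\ell_{j-1}(t)}=\omega(t-j+1).
\]
There are at most two gates with input $e$, and each carries the factor
$6\lambda^2e^{-\ell_j-\ell_{j+1}}\le6\lambda^2R^{-12}$. Hence \eqref{pulse}
holds on $[0,t_1]$ with
\[
|\rho_e|\le CB^2(KJ)^3/R+C\lambda^2B^6R^{-12}+R^{-11}\le1/(KJ).
\]
Extend $\rho_e$ by zero to $[0,J]$. The system \eqref{pulse} is triangular, so
it has a unique solution there, and Lemma~\ref{lem:pulse} applies to it. We
conclude that $|F_e|\le4B^2$ and $|a|,|b|\le\sqrt R$ on $[0,t_1]$. By
continuity, $t_1=J$.

Let $e_*$ be the edge of level $J$. By Lemma~\ref{lem:pulse}, $F=F_{e_*}(J)$
is the output of an $\eps$-run, and $A_{e_*}(J)=\lambda R^{-6}F$. All other
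program amplitudes are at most $4\lambda B^2e^{-5K/12}$. Replacing $a,b$ by
$\bar a,\bar b$ changes $v$ by at most $2mR^{-9}=8R^{-7}$. Thus \eqref{rest}
and \eqref{scale} give \eqref{readout} with
\[
p=Hk_{e_*},\qquad\alpha=2\sqrt\mu\,\lambda R^{-6}\ge T^{-2/3},
\]
where $U$ is the contribution of the clock edges with amplitudes $\bar a(J)$
and $\bar b(J)$. For (iii), let $Hy_*$ equal $\pi/2$ on the clock vertices in
$V_+$ and $0$ on all other vertices.
\end{proof}

\section{Heat programs for quantified Boolean formulas}\label{sec:qbf}

A single register can hold an entire truth table, with different assignments
stored at different points of $\R^n$. To eliminate a quantifier we must
translate this table. We do so by a random walk with drift.

\begin{setting}\label{set:qbf}
Let $w$ be a sufficiently large integer, let $n\le w$, and put $\Lambda=w^{10}$
and $\kappa=\pi/\Lambda$. Let $\phi$ be a formula with at most $w$ symbols,
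built from the variables $b_1,\dots,b_n$ with $\neg$, $\wedge$, and $\forall$.
We regard $\phi$ and its subformulas as functions on $\{0,1\}^n$. Let
$\xi\colon\R\to[0,1]$ be Lipschitz continuous with $\xi(s+\Lambda)=1-\xi(s)$.
We say that $x\in\R^n$ encodes $b\in\{0,1\}^n$ if
\[
|\xi(s)-b_i|\le\tfrac1{200}\quad
\text{whenever }1\le i\le n\text{ and }|s-x_i|\le w^9 .
\]
\end{setting}

\begin{lemma}\label{lem:qbf}
In Setting~\ref{set:qbf} there is a $(w^{10},w^{-22})$-bounded heat program
with initial registers $1,\xi(x_1),\dots,\xi(x_n)$, with at most $3w$
registers and at most $7w^{12}$ instructions, such that the output $F$ of
every $w^{-22}$-run satisfies
\[
|F(x)-(2\phi(b)-1)|\le\tfrac1{10}\quad\text{whenever $x$ encodes $b$.}
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:qbf}]
Put $\eps=w^{-22}$. Let $Y$ be a centred Gaussian vector with covariance
$2hI$, conditioned on $|Y|_\infty\le w$, and let
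$\tilde PG(x)=\E[G(x+Y)]$. For $\|G\|\le w^{20}$ we have
$\|(P_h-\tilde P)G\|\le\eps$. The estimates below show inductively that all
registers are bounded by $w^{10}$. We may therefore replace $P_h$ by
$\tilde P$ if we allow errors $2\eps$.

Say that $G$ \emph{represents} $\psi\colon\{0,1\}^n\to\{0,1\}$ with tolerance
$\tau$ and radius $r$ if $-\tau\le G\le1+\tau$ on $\R^n$, and
$|G(x')-\psi(b)|\le\tau$ whenever $x$ encodes $b$ and $|x'-x|_\infty\le r$.
The register $\xi(x_i)$ represents $b_i$ with tolerance $\frac1{200}$ and
radius $w^9$. The operator $\tilde P$ preserves the tolerance and reduces the
radius by $w$. The constant register stays within $O(w^{-10})$ of $1$ during
$7w^{12}$ instructions, and we duplicate it whenever we need a constant.

\emph{Negation, conjunction, and restoration.} The operations $G\mapsto1-G$
and $(G,G')\mapsto GG'$ take $O(1)$ instructions. From inputs of tolerance
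$\frac1{100}$ they produce representations of the negation and of the
conjunction with tolerance $\tau=\frac3{100}$.

To restore a register of tolerance $\tau$, apply $G\mapsto(1-G)^2$ twice.
Squaring is done by duplication and multiplication, and the two copies differ
by $O(\eps)$. Two applications of $s\mapsto(1-s)^2$ map $[-\tau,1+\tau]$ into
$[0,1]$. They map $[-\tau,\tau]$ into $[0,(2\tau+\tau^2)^2]$ and
$[1-\tau,1+\tau]$ into $[1-2\tau^2,1]$. The averaging between the instructions
preserves each intermediate interval. Hence the restored register has
tolerance $0.004+O(w^{-10})\le\frac1{200}$. Each of these operations reduces
the radius of all registers by $O(w)$.

\emph{Flipping the variable $b_i$.} Since $\kappa w\le1$, we have
$\E[Y_i\sin(\kappa Y_i)]\ge\kappa\E[Y_i^2]/2\ge\kappa$. Put
\[
c=\bigl(w\,\E[Y_i\sin(\kappa Y_i)]\bigr)^{-1}\le(\kappa w)^{-1}\le w^9 .
\]
Consider the following round of six instructions. Duplicate $G$ twice.
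Multiply the three copies by $1$, $\sin(\kappa x_i)$, and $\cos(\kappa x_i)$.
Then multiply them by $1$, $c\cos(\kappa x_i)$, and $-c\sin(\kappa x_i)$.
Finally add them. Without errors the round computes
$\tilde P^3S\tilde P^2G$, where
\[
SG(x)=\E\bigl[(1+c\sin(\kappa Y_i))\,G(x+Y)\bigr].
\]
The weight $1+c\sin(\kappa Y_i)$ is nonnegative and has mean $1$. So the round
averages $G$ over a random displacement. This displacement has maximum norm at
most $6w$, and its mean is $1/w$ times the $i$th unit vector. The errors of
one round total $O(w^9\eps)$, and the intermediate registers are $O(w^9)$.

Perform $w^{11}$ rounds. Averages are contractions, so the errors add up to
$O(w^{-2})$. The total displacement has mean $\Lambda$ times the $i$th unit
vector. By Hoeffding's inequality it lies within $6w^{15/2}$ of its mean in
the maximum norm, except with probability $2ne^{-w^2/2}$. Translating $x_i$ by
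$\Lambda$ flips the $i$th encoded bit. If $G$ represents $\psi$, the result
therefore represents $\psi$ with its $i$th argument negated. The tolerance
grows by $O(w^{-2})$ and the radius drops by $6w^{15/2}$. The other registers
undergo a centred random walk, and they keep their meaning with the same
losses.

\emph{The program.} Evaluate $\phi$ from the leaves to the root. For a
variable, duplicate its register. For $\forall b_i\,\psi$, duplicate the
register of $\psi$, flip $b_i$ in one copy, and form the conjunction. Restore
after each connective and each quantifier.

There are $O(w)$ operations, and at most $w$ of them are flips. While a
register waits or is flipped, its tolerance grows by $O(1/w)$ in total, so it
stays below $\frac1{100}$. The total loss of radius is $O(w^{17/2})<w^9$. At
the end, apply $G\mapsto2G-1$ to the register of $\phi$ and discard the
others. The bounds on the numbers of instructions and registers follow, and so
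does the condition $\kappa^2J\le1$ of Setting~\ref{set:prog}.
\end{proof}

\section{Deep neural network approximations over long time horizons}
\label{sec:main}

In this section we also assume that $f$ is computable in polynomial time. That
is, for rational $v$ the value $f(v)$ can be computed to within $2^{-k}$ in
time polynomial in $k$ and in the length of $v$. Both examples given after
Setting~\ref{set:f} have this property. It is needed only for the upper
bounds.

We use the theorem of Stockmeyer and Meyer \cite{SM}; see also
\cite[Chapter 4]{AB}. It states that deciding the truth of a closed quantified
Boolean formula is $\PS$-complete. Its proof expresses each language in $\PS$,
on inputs of any given length, by a quantified Boolean formula of polynomial
size whose free variables are the input bits.

\subsection{Computing the solution in polynomial space}

\begin{lemma}\label{lem:space}
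Let $g$ satisfy $|g|\le1$ and be given, with rational parameters, as a network
or as a sum of cosines. For rational $t\ge0$ and $x$, the value $u(t,x)$ can
be computed to within $2^{-k}$ in space polynomial in $k$, $t$, and the length
of the input.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:space}]
Write $\mathrm{poly}$ for polynomials in these quantities. Let $u_0=0$ and
\[
u_{j+1}(s,z)=\E\Bigl[g(z+\sqrt{2s}\,Z)
+s\,f\bigl(u_j(sS,\,z+\sqrt{2s(1-S)}\,Z)\bigr)\Bigr],
\]
where $Z$ is standard normal and $S$ is independent and uniform on $[0,1]$.
These are the Picard iterates. On $[0,t]$ they satisfy
$\|u-u_j\|\le e^{Lt}(Lt)^j/j!$, so $O(t+k)$ iterations suffice.

Each $u_j$ is bounded by $e^{Lt}$ and is Lipschitz in space with constant
$e^{Lt}\operatorname{Lip}(g)\le2^{\mathrm{poly}}$. By Duhamel's formula it is
also $\frac12$-H\"older in time with constant $2^{\mathrm{poly}}$. Replace
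each expectation by a Riemann sum of mesh $2^{-\mathrm{poly}}$ over a box of
polynomial side length. Round all arguments, weights, and values to
polynomially many bits. An error is multiplied by at most $2(1+Lt)$ in each
iteration, so a polynomial precision suffices. Each sum can be accumulated
with counters of polynomial length, and the recursion has polynomial depth.
\end{proof}

\subsection{Completeness for trigonometric initial values}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Lemma~\ref{lem:space} solves the problem in polynomial space.

For hardness, let $\phi$ be a closed quantified Boolean formula. Choose $w$ as
in Setting~\ref{set:qbf}, and let $\xi(s)=(1-\cos\kappa s)/2$. Then $x=0$
encodes $b=0$. Apply Theorem~\ref{thm:sim} to the program of
Lemma~\ref{lem:qbf}, with $W=w^{22}$ and $T=d=W^{C_2}$. By \eqref{readout},
$u(d,0,y_*)$ has the sign of $2\phi-1$ and modulus at least
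$\frac45d^{-2/3}\ge2/d$.

Translate $y_*$ to the origin, and add coordinates on which $g$ does not
depend until the dimension is $d$. Expanding the products writes $g$ as a sum
of at most $3\sqrt d\le d$ cosines. Their frequencies have norm less than $2$,
and the moduli of their coefficients sum to at most $\frac12$.

All parameters can be computed to $d^2$ binary places in polynomial time.
Indeed, they are given by explicit elementary expressions, with two
exceptions. The constant $c$ of Lemma~\ref{lem:qbf} is a quotient of
one-dimensional integrals, which can be evaluated by power series. The matrix
$H$ is the square root of a matrix with spectrum in $[\frac38,\frac34]$, which
can be evaluated by the binomial series. Rounding changes $g$ at a point $z$
by at most $Cd^22^{-d^2}(1+|z|)$. By \eqref{stab}, it changes $u(d,0)$ by less
than $1/d$. The rounded initial value is the required instance.
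\end{proof}

\subsection{Characterization of polynomial network size}

\begin{theorem}\label{thm:main}
Let $f$ be as in Setting~\ref{set:f} and computable in polynomial time, and
let $\delta\in(0,1]$. Then statements (i), (ii), and (iii) of
Theorem~\ref{thm:intro} are equivalent for the equation
$\partial_tu=\Delta u+f(u)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use an elementary fact twice. A network of size at most $s$ has Lipschitz
constant $2^{O(s^2)}$. Rounding its parameters to $k$ binary places changes
its value at $x$ by at most $2^{O(s^2)-k}(1+|x|)$. Both claims follow by
induction over the layers.

\emph{(i) implies (ii).} Here ``polynomial'' refers to
$\cS(\Phi)+T+\ln(r/\eps)$, which is at least $d$. Round $T$ and the parameters
of $\Phi$ to polynomially many bits, and clip the rounded network to $[-1,1]$.
By \eqref{stab} and the regularity noted in Lemma~\ref{lem:space}, this
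changes the solution on $[0,r]^d$ by at most $\eps/4$.

By Lemma~\ref{lem:space} and (i), a Boolean circuit of polynomial size maps
polynomially many leading bits of the coordinates of $x$ to a number within
$\eps/2$ of $u_\Phi(T,x)$. On bits, a network simulates this circuit by means
of $\neg a=1-a$ and $a\wedge b=\max\{a+b-1,0\}$.

The bits of a coordinate are obtained by successive comparisons and
subtractions. Replace each comparison by a ramp of width $2^{-k}$, made of two
neurons. For a sufficiently large polynomial $k$, all bits are correct outside
a subset of $[0,r]^d$ of relative measure $\eps^2e^{-2LT}/16$. Finally, clip
the output to $[-e^{LT},e^{LT}]$, an interval that contains the values of the
solution. The resulting network has polynomial size and error at most $\eps$.

\emph{(ii) implies (iii).} Take $T=d^\delta$, $r=d$, and $\eps=1/d$.

\emph{(iii) implies (i).} Fix a language in $\PS$ and a large input length
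$m$. We first use the random self-reduction of Beaver and Feigenbaum
\cite{BF} and Lipton \cite{Li}. Let $\mathbb F$ be the field with $2^k$
elements, where $m+2\le2^k<2(m+2)$, identified with $\{0,1\}^k$. Let
$\Pi\colon\mathbb F^m\to\mathbb F$ be the multilinear extension of the
indicator function of the language. The Boolean function
\[
\phi(z,a)=\langle a,\Pi(z)\rangle\bmod2,
\qquad z\in\mathbb F^m,\ a\in\{0,1\}^k,
\]
is computable in polynomial space.

Suppose that a circuit of polynomial size computes $\phi$ on all but a
fraction
\begin{equation}\label{frac}
\bigl(4(m+1)2^k\bigr)^{-1}
\end{equation}
of its inputs. It then determines $\Pi(z)$ for all but a fraction $1/(4(m+1))$
of the points $z$. For any fixed $z$ and a uniform $z'\in\mathbb F^m$, each
point $z+tz'$ with $t\ne0$ is uniform. Interpolation from $m+1$ such points
recovers $\Pi(z)$ with probability at least $\frac34$. Take the majority of
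$O(m)$ trials and fix the random choices by a union bound over
$z\in\{0,1\}^m$. This gives a circuit of polynomial size for the language. It
thus suffices to construct a circuit for $\phi$ with error fraction
\eqref{frac}.

Express $\phi$ by a formula as in Setting~\ref{set:qbf}, with $n$ free and
bound variables in total and with $w\ge8n$ polynomial in $m$. Let $\xi$ be
$2\Lambda$-periodic, equal to $0$ on $[1,\Lambda-1]$, equal to $1$ on
$[\Lambda+1,2\Lambda-1]$, and linear in between. Choose $d=d(m)$ strictly
increasing and polynomially bounded, and so large that $T=d^\delta$ is at
least $w^{22C_2}$ and that $3200\,d^{-2/3}$ is below \eqref{frac}. Let $g$ and
$u$ be given by Theorem~\ref{thm:sim} for the program of Lemma~\ref{lem:qbf}.
Add unused coordinates to $y$, so that $(x,y)\in\R^d$.

There is $\Phi_d\in\mathbf G_d$ of size polynomial in $d$ with
\[
|\cR(\Phi_d)-g|\le e^{-d^2}\quad\text{on }[-d^3,d^3]^d .
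\]
Indeed, on the relevant ranges $\xi$ has polynomially many kinks, and sine and
cosine can be replaced by Taylor polynomials of polynomial degree. Products of
numbers in $[-1,1]$ are approximated to within $2^{-j}$ by networks with
$O(j)$ bounded parameters \cite[Proposition 3]{Ya}. Rescaling these products
and clipping the result to $[-1,1]$ gives $\Phi_d$. By \eqref{stab} and the
Gaussian tail bound, $|u_{\Phi_d}(T,\cdot)-u(T,\cdot)|\le1/d$ on $[0,d]^d$.
Use the zero network in all other dimensions. Statement (iii) then provides
networks $\Psi_d$ of polynomial size with
\begin{equation}\label{L2}
\|u(T,\cdot)-\cR(\Psi_d)\|_{d,d}\le2/d .
\end{equation}

Let $\mathcal X$ be the set of $x^0\in[0,d-\Lambda/\sigma]^n$ such that
$\sigma x^0$ encodes $0$. Since $\Lambda/\sigma\le\Lambda\sqrt d$, its volume
is at least $d^n(\frac12-\frac2w)^n\ge d^n2^{-n-1}$. For $x^0\in\mathcal X$
and $b\in\{0,1\}^n$, the point $\sigma x^0+\Lambda b$ encodes $b$. In
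particular, the translates $\mathcal X+\Lambda b/\sigma$ are disjoint. Let
$\mathcal Y$ be the set of $y\in[0,d]^{d-n}$ with $\cos(p\cdot y)\ge\frac12$.
Some coordinate of $p$ has modulus at least $1/(2\sqrt d)$, so $\mathcal Y$
has relative measure at least $\frac14$.

Choose $x^0\in\mathcal X$, $y\in\mathcal Y$, and $b\in\{0,1\}^n$ uniformly and
independently. The point $(x^0+\Lambda b/\sigma,y)$ has density at most $8$
with respect to the uniform distribution on $[0,d]^d$. By \eqref{L2} and
Markov's inequality, $\cR(\Psi_d)$ differs from $u(T,\cdot)$ at this point by
more than $\alpha/10$ with probability at most
\[
8\,(2/d)^2(10/\alpha)^2\le3200\,d^{-2/3}.
\]
Fix $x^0$, $y$, and the coordinates of $b$ that belong to bound variables in
such a way that this estimate persists. By \eqref{readout} and
Lemma~\ref{lem:qbf}, all but a fraction \eqref{frac} of the assignments of the
free variables satisfy
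\[
(2\phi(b)-1)\bigl[\cR(\Psi_d)(x^0+\Lambda b/\sigma,y)-U(y)\bigr]
\ge\Bigl(\frac9{20}-\frac1{20}-\frac1{10}\Bigr)\alpha\ge\frac1{4d}.
\]
This sign is unchanged if $x^0$, $y$, $\Lambda/\sigma$, $U(y)$, and the
parameters of $\Psi_d$ are rounded to polynomially many bits. The rounded
expression can be evaluated exactly by a Boolean circuit of polynomial size.
That circuit computes $\phi$ with the required error fraction, and (i)
follows.
\end{proof}

\end{document}
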